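# One Transformer for All Tasks: Universal In-Context Learning in Path Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained transformer meets every task and every context length with the same weights. Constructive theories of in-context learning (ICL), by contrast, choose the network after the sample size, the dimension or the function class is known. We construct a single causal softmax transformer, of absolute constant depth and width, that reads signature coordinates as tokens and learns in one forward pass. For every stationary sequence of paths and bounded labels, its prediction converges to the Bayes predictor, provided only that the truncation level tends to infinity. No sparsity, continuity, eigenvalue or mixing condition is needed. Without stationarity, and given sufficiently deep signatures, it learns all bounded measurable functionals on exactly those path processes on which some algorithm does.

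Up to logarithms, the same weights attain the parametric rate for sparse signature functionals and the minimax rate for Hölder functionals of every smoothness and every finite dimension. The construction uses a positional encoding of polynomial magnitude, and we prove that these rates require one.

## 1 Introduction

**In-context learning with fixed weights.** Transformers can infer a regression function from examples in their prompt (Garg et al., 2022). Explicit constructions explain this for linear and sparse models (Bai et al., 2023) and for nonparametric classes (Kim et al., 2024; Ching et al., 2026; Seo and Kim, 2026). These results provide a family of networks, indexed by the statistical problem. Furuya et al. (2025) allow any context length, but fix the target map and the accuracy first. In the opposite direction, Nagler (2023) observed that the bias of a fixed transformer need not vanish as its context grows.

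**Path signatures and dependent data.** Cheng, Guo and Hambly (2026) brought ICL to path space. Their transformer runs the Lasso on truncated signatures and permits dependent demonstrations. Its guarantee assumes a sparse signature approximation, restricted strong convexity, and concentration of the Gram matrix. Its width grows exponentially with the truncation level, its depth grows as the error decreases, and its weights depend on the sample size. The signature regression theory of Horvath et al. (2026) also places conditions on the Gram matrix.

This leaves the question of universality itself: can one finite transformer learn every functional of a path, and under how much dependence?

**Our work.** We answer this question in the architecture of Cheng, Guo and Hambly. We change only the prompt, which now has one token per signature coordinate, a short blank prefix, and a positional encoding.

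- One transformer satisfies a finite-sample oracle inequality over piecewise polynomial signature models of all dimensions, degrees and resolutions (Theorem 3.1).
- It is asymptotically Bayes optimal for every stationary process (Theorem 3.2). For general processes, it learns all functionals whenever any method can (Theorem 3.3).
- It attains parametric and nonparametric rates simultaneously, with no mixing assumption (Corollary 3.4).
- With a bounded positional encoding, no fixed transformer is universally consistent. With a subpolynomial one, none attains these rates (Proposition 3.5).

To our knowledge, no single transformer was previously known to be universally consistent and rate-adaptive.

**Related techniques.** Universal predictors for stationary processes are classical (Morvai et al., 1997), and aggregating local estimators for this purpose is due to Györfi and Lugosi (2002). Our regret bounds adapt arguments of Vovk (2001), Azoury and Warmuth (2001), and Chernov and Zhdanov (2010). The processes that admit universal online learning were identified by Hanneke (2021) and Blanchard (2022). We use attention as a programming device, following Weiss et al. (2021) and Giannou et al. (2023).

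General simulations of algorithms by fixed transformers need loops or polynomially many padding tokens (Giannou et al., 2023; Merrill and Sabharwal, 2025). Our main technical step needs neither. It solves ill-conditioned linear systems of any dimension in a fixed number of layers, with a number of tokens that does not depend on the sample size (Lemma B.3). Multiplying through logarithm tables, which it uses, is an idea from parallel arithmetic (Beame et al., 1986).

## 2 Preliminaries

### 2.1 Transformer Architecture

A layer acts on tokens $h_0,h_1,\ldots$ by masked softmax attention, followed by a ReLU MLP:
$$
h_t\leftarrow h_t+\sum_{j}\sum_{s\le t}
\frac{\exp\langle Q_jh_t,K_jh_s\rangle}{\sum_{r\le t}\exp\langle Q_jh_t,K_jh_r\rangle}V_jh_s,
\qquad
h_t\leftarrow h_t+W_2\operatorname{ReLU}(W_1h_t).
$$
A *transformer* is a finite composition of layers. It is specified by finitely many real numbers and accepts sequences of any length.

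### 2.2 Path Representation

Let $\mathcal X$ be a standard Borel space of continuous paths $x:[0,1]\to\mathbb R^d$ on which the time-augmented signature is defined and measurable. Let $\psi_1(x),\psi_2(x),\ldots$ list the coordinates of $x_0$, followed by the signature coordinates in order of level. Truncation at level $M$ retains on the order of $(d+1)^M$ of them.

The list contains the moments $\int_0^1 t^j\,dx_t/j!$, which together with $x_0$ determine $x$. Hence the $\psi_j$ separate points and generate the Borel $\sigma$-field of $\mathcal X$.

We write $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$. The letters $c,C$ denote absolute constants unless stated otherwise.

## 3 Theory of Universal In-Context Learning

### 3.1 Problem Formulation

A prompt contains paths $X_1,\ldots,X_N$ and labels $Y_1,\ldots,Y_{N-1}$. The last path is the query. Labels lie in $[-1,1]$; Section 3.3 removes this restriction.

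**Prompt format.** Let $N,P\ge2$, where $P$ is the number of tokens per path. Put $T=\lceil(NP)^{1/4}\rceil$ and $n=T^4$. Let $[x]$ be the multiple of $1/n$ in $[-n,n]$ nearest to $x$. Set $y_i=[Y_i]$ and $y_0=0$, and form the table with rows
$$
z_i=\big(y_{i-1},[\psi_1(X_i)],\ldots,[\psi_{P-1}(X_i)]\big),\qquad 1\le i\le N.
$$
Rows with $i\le0$ are read as zero. The input consists of the anchor $h_0=0$, then $2T^2$ blank entries equal to zero, then the table row by row. An entry $z$ at position $t\ge1$ becomes the token
$$
h_t=(z,\,1,\,t,\,N,\,P,\,T,\,\Lambda,\,\Lambda^{-1},\,0,\ldots,0),\qquad \Lambda=T^{a_*},
$$
where $a_*$ is an absolute constant. Only the first coordinate depends on the data.

**Readout.** The prediction $\widehat y_i$ is a fixed coordinate of the output at the last token of row $i$. By causality, it uses only $X_1,\ldots,X_i$ and $Y_1,\ldots,Y_{i-1}$.

### 3.2 An Oracle Inequality for a Single Transformer

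**Definition 3.1 (Local signature model).** A model $\mathfrak m$ consists of integers $k,p,R\ge1$, a flag $e\in\{0,1\}$, a rational $\gamma\in[0,1/k]$, and $k$ linear forms with integer coefficients in the entries $z_{i-l,j}$, where $0\le l\le N/4$.

Let $u_i\in[-1,1]^k$ be the vector of these forms, divided by $RN^e$ and clipped. Divide the cube into $J^k$ equal cells, and set
$$
J=2^{\lfloor\gamma\lfloor\log_2N\rfloor\rfloor},\qquad K=(k+1)^p,\qquad D=KJ^k.
$$
The feature vector $\phi_i\in\mathbb R^D$ has one block per cell. The block of the cell containing $u_i$ is $(1,u_i)^{\otimes p}$, and the others vanish. A *comparator* is a sequence $g_i=\theta^\top\phi_i$ with $\|\theta\|_\infty\le N^2$.

Thus comparators are piecewise polynomials in linear combinations of present and past entries. To measure description length, write the model as a list of integers: a type symbol, the parameters, and a quadruple (form, lag, column, coefficient) for each term. If the list has length $L$ and largest absolute value $A$, its *size* is $|\mathfrak m|=(2A+2)^L$.

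A stationary sequence $(X_i,Y_i)$ may be indexed by $i\in\mathbb Z$. Its Bayes predictor is
$$
\mu_i=\mathbb E\big[Y_i\mid (X_s)_{s\le i},(Y_s)_{s<i}\big].
$$
When $Y_i=f(X_i)+\xi_i$ with conditionally centered noise, $\mu_i=f(X_i)$.

**Theorem 3.1 (Oracle inequality).** *There are a transformer $\mathrm{TF}$ and constants $a_*,c,C>0$ with the following property. Let $N,P\ge2$, let $\mathfrak m$ be a model with $|\mathfrak m|K^K\le P^c$, and let $g$ be one of its comparators. Put*
$$
r=\frac{(D+\log|\mathfrak m|)\log N}{N}.
$$

*(a) For every sequence of paths and labels,*
$$
\frac1N\sum_{i=1}^N(\widehat y_i-y_i)^2\le\frac1N\sum_{i=1}^N(g_i-y_i)^2+Cr.
$$

*(b) For every stationary sequence,*
$$
\|\widehat y_N-\mu_N\|_{L^2}\le\|g_N-\mu_N\|_{L^2}+C\sqrt r.
$$

The depth, width and weights of $\mathrm{TF}$ are independent of $N$, $P$, $d$, the model and the law. For a fixed model, the condition on $P$ does not involve $N$. From now on, $\widehat y_i$ is the output of this transformer.

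### 3.3 Universality

**Theorem 3.2 (Stationary processes).** *Let $P=P_N\to\infty$ at any speed. For every stationary sequence of paths and labels,*
$$
\mathbb E(\widehat y_N-\mu_N)^2\longrightarrow0.
$$

The label may depend on the entire past, and ergodicity is not required. Mixtures of stationary laws are stationary, so $\mathrm{TF}$ is asymptotically Bayes optimal under every prior on stationary tasks.

For unbounded labels, supply $\operatorname{clip}(Y_i/B)$ and multiply the output by $B$. The proof of Theorem 3.1(b) then gives
$$
\|B\widehat y_N-\mu_N\|_{L^2}\le\|Bg_N-\mu_N\|_{L^2}+2\|(|Y_N|-B)_+\|_{L^2}+CB\sqrt r. \tag{3.1}
$$
With $B=\log N$, Theorem 3.2 extends to all square-integrable labels.

We next drop stationarity. An *online rule* predicts $Y_i$ from the paths up to $X_i$ and the earlier labels. It may know $N$ and the law of the paths, and it has no computational restriction. Say that it *learns* $f$ if its predictions $p_i$ satisfy $N^{-1}\sum_{i\le N}\mathbb E(p_i-f(X_i))^2\to0$.

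**Theorem 3.3 (Exact range of dependence).** *For a random sequence $(X_i)_{i\ge1}$ in $\mathcal X$, the following are equivalent.*

1. *Some online rule learns every measurable $f:\mathcal X\to[-1,1]$ from noiseless labels.*
2. *For every countable measurable partition of $\mathcal X$, the expected number of cells visited by $X_1,\ldots,X_N$ is $o(N)$.*
3. *There is a sequence $P_N^0$ such that, whenever $P_N\ge P_N^0$, $\mathrm{TF}$ learns every measurable $f:\mathcal X\to[-1,1]$ from any labels in $[-1,1]$ with $\mathbb E[Y_i\mid X_{\le i},Y_{<i}]=f(X_i)$.*

The equivalence of 1 and 2 is due to Hanneke (2021) and Blanchard (2022); see Blanchard and Jaillet (2023) for noisy labels. The new assertion is that one finite transformer covers this whole class of processes.

### 3.4 Simultaneous Rates

**Corollary 3.4.** *Let the data be stationary with $\mu_i=f(X_i)$, and put $\mathcal R_N=\mathbb E(\widehat y_N-f(X_N))^2$. Below, $C'$ and the constants in $O(\cdot)$ may depend on the task.*

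*(a) Suppose that $\|f-\beta^\top\psi\|_{L^2}\le\epsilon$, where $\beta$ involves $s\ge1$ of the first $P_0\ge2$ coordinates, each with a finite fourth moment. If $P\ge P_0^{Cs}$, then*
$$
\mathcal R_N\le C\epsilon^2+C\,\frac{s\log P_0\,\log N}{N}+O(N^{-2}).
$$

*(b) Suppose that $f=G(\psi_{j_1},\ldots,\psi_{j_k})$, where these coordinates are bounded and $G$ has finite $C^\alpha(\mathbb R^k)$ norm for some $\alpha>0$. If $P\ge(\log N)^{C'}$, then*
$$
\mathcal R_N=O\big((\log N/N)^{2\alpha/(2\alpha+k)}\big).
$$

*(c) If $P\ge N^{C'}$, the rate in (b) also holds when the arguments of $G$ are $k$ real linear combinations of finitely many bounded coordinates.*

*(d) Suppose that the paths start at zero and lie in the unit $\eta$-Hölder ball, $0<\eta\le1$, and that $f$ is Lipschitz in the uniform norm. If $\log P\ge(\log N)^{C'}$, then*
$$
\mathcal R_N=O\big((\log\log N/\log N)^{2\eta}\big).
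$$

In (b) and (c), stretched-exponential tails may replace boundedness at the cost of a power of $\log N$. This covers Brownian signatures. Together with (3.1), part (c) then covers call and put payoffs on linear signature functionals.

The rates in (b) and (c) are minimax up to logarithms, already for independent straight-line paths (Stone, 1982). The rate in (d) is minimax up to its $\log\log N$ factor. Indeed, the Hölder ball contains $2N$ paths at mutual distance at least of order $(\log N)^{-\eta}$. Sample them uniformly, and assign them independent random signs of that magnitude. The query is then unseen with probability at least $1/2$.

### 3.5 Necessity of the Positional Scale

**Proposition 3.5.** *There are independent paths and a $1/2$-Hölder function $f$ of one bounded signature coordinate, observed without noise, with the following property. Fix any $L$-layer transformer, and give it any data-independent positional encoding bounded by $\Lambda_N\ge1$. There is $c'>0$, depending on the transformer, such that its squared error at the query has expectation at least $c'\Lambda_N^{-4L}$ whenever $\Lambda_N^{4L}\le c'N$.*

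For this task, Corollary 3.4(b) gives $\mathrm{TF}$ the rate $(\log N/N)^{1/2}$.

Theorems 3.2 and 3.3, Corollary 3.4 and Proposition 3.5 are proved in Appendix A.

## 4 Proof of Theorem 3.1

We define an ideal predictor, show that one transformer computes it, and bound its risk.

### 4.1 Step I: The Predictor and Its Construction

Set
$$
q=\lfloor P^c\rfloor,\qquad \lambda=N^{-4},\qquad \delta=\frac{60\log N}{N},\qquad \rho=e^{-\delta}.
$$
The predictor combines two types of experts. We write $p_i(\mathfrak e)$ for the prediction of expert $\mathfrak e$ at row $i$.

**Regression experts.** Each model with $|\mathfrak m|K^K\le q$ and $K\le N$ predicts by discounted ridge regression:
$$
p_i(\mathfrak m)=\operatorname{clip}\Big(\phi_i^\top\Big(\lambda I+\sum_{s<i}\rho^{i-s}\phi_s\phi_s^\top\Big)^{-1}\sum_{s<i}\rho^{i-s}y_s\phi_s\Big). \tag{4.1}
$$
The matrix is block diagonal, so only the $K\times K$ block of the current cell matters.

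**Memory experts.** These are needed only for Theorem 3.3. A memory expert consists of an integer $m\ge1$ and a rational polynomial $G$ in $m$ variables. It searches the preceding $\min(q,\lfloor N/4\rfloor)$ rows of the table for those that agree with row $i$ in columns $2,\ldots,q$. If there are at least $m$ matches, it averages the labels of the $m$ most recent matching paths. Otherwise it predicts
$$
\operatorname{clip}G\big(\operatorname{clip}(z_{i,2}/m),\ldots,\operatorname{clip}(z_{i,m+1}/m)\big).
$$
Its list consists of a type symbol, $m$, a common denominator, and the coefficients and exponents of $G$. We include it if its size is at most $q$.

**Aggregation.** Add $A+1$ to each entry of an expert's list. The results are the nonzero digits of an integer $x$ in base $b=2A+2\ge4$. The pair $(b,x)\in\{1,\ldots,q\}^2$ identifies the expert. Give it weight $\pi(\mathfrak e)=(bx)^{-2}$, so that $\sum\pi\le1$ and $\log(1/\pi(\mathfrak e))\le4\log|\mathfrak e|$. Define
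$$
\widetilde y_i=\frac{\sum_{\mathfrak e}w_i(\mathfrak e)p_i(\mathfrak e)}{\sum_{\mathfrak e}w_i(\mathfrak e)},
\qquad
w_i(\mathfrak e)=\pi(\mathfrak e)\exp\Big(-\frac18\sum_{s<i}\rho^{i-s}(p_s(\mathfrak e)-y_s)^2\Big). \tag{4.2}
$$

**Lemma 4.1 (Implementation).** *For suitable absolute constants $c,a_*$, one transformer satisfies $|\widehat y_i-\widetilde y_i|\le1/N$ for all $i\le N$, on every prompt for which the pool of experts is nonempty.*

The proof is in Appendix B. The transformer reads only the first $q$ entries of each row and uses the remaining tokens as working space.

### 4.2 Step II: Regret and Forgetting

Keep all parameters fixed. The ideal predictor is then defined on a table with any number $H$ of rows.

**Lemma 4.2.** *For every table, every expert $\mathfrak e$ in the pool, and every comparator $g$ of a model $\mathfrak m$ in the pool,*
$$
\sum_{i\le H}\big[(\widetilde y_i-y_i)^2-(p_i(\mathfrak e)-y_i)^2\big]\le C\Big(1+\frac HN\Big)\log|\mathfrak e|\,\log N, \tag{4.3}
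$$
$$
\sum_{i\le H}\big[(p_i(\mathfrak m)-y_i)^2-(g_i-y_i)^2\big]\le C\Big(1+\frac HN\Big)D\log N. \tag{4.4}
$$
*Moreover, inserting any number of rows before row $1$, and changing $y_0$, changes $\widetilde y_N$ by at most $C/N$.*

The proof is in Appendix A.1. The last assertion concerns the algorithm alone. It takes the place of a mixing assumption on the data.

### 4.3 The Error Bound

We clip the transformer's output, so the theorem is trivial if $K>N$. Otherwise $\mathfrak m$ belongs to the pool. Part (a) follows from Lemma 4.1 by adding (4.3) and (4.4) with $H=N$.

For (b), run the ideal predictor on $H\ge N$ rows of the stationary sequence. At any row $i\ge N$, discarding all but the last $N$ rows changes the prediction by at most $C/N$. Stationarity therefore gives
$$
\big|\mathbb E(\widetilde y_i-y_i)^2-\mathbb E(\widetilde y_N-y_N)^2\big|\le C/N,
\qquad
\mathbb E(g_i-y_i)^2=\mathbb E(g_N-y_N)^2.
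$$
Add (4.3) and (4.4), take expectations, divide by $H$, and let $H\to\infty$. With Lemma 4.1, this yields
$$
\mathbb E(\widehat y_N-y_N)^2\le\mathbb E(g_N-y_N)^2+Cr.
$$
Let $\bar\mu_N$ be the conditional expectation of $y_N$ given the $\sigma$-field that defines $\mu_N$. Both $\widehat y_N$ and $g_N$ are measurable for this $\sigma$-field. By orthogonality, the last inequality holds with $\bar\mu_N$ in place of $y_N$. Since $|\bar\mu_N-\mu_N|\le1/N$, taking square roots proves (b). ∎

## 5 Conclusion

One finite causal softmax transformer suffices for universal ICL in path space. It is consistent for every stationary process, covers every process on which universal learning is possible, and adapts to unknown sparsity, dimension and smoothness.

The result concerns the existence of weights. We do not show that pretraining finds them, and we have not optimized the constant depth and width. The number of tokens per path is exponential in $K\log K$ and in the description length of the model. For large supports and well-conditioned features, the Lasso construction of Cheng, Guo and Hambly therefore remains cheaper.

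## Appendix A. Statistical Analysis

### A.1 Proof of Lemma 4.2

**Aggregation.** Put $\Delta_i(\mathfrak e)=(\widetilde y_i-y_i)^2-(p_i(\mathfrak e)-y_i)^2$. Define $S_i=\rho S_{i-1}+\Delta_i$, with $S_0=0$. The weights in (4.2) are proportional to $\pi e^{\rho S_{i-1}/8}$.

For $|y|\le1$, the function $p\mapsto e^{-(p-y)^2/8}$ is concave on $[-1,1]$. Concavity, followed by Hölder's inequality and $\sum\pi\le1$, gives
$$
\sum\pi e^{S_i/8}\le\sum\pi e^{\rho S_{i-1}/8}\le\Big(\sum\pi e^{S_{i-1}/8}\Big)^\rho.
$$
By induction these sums are at most one, so $S_i(\mathfrak e)\le8\log(1/\pi(\mathfrak e))$. Now (4.3) follows from
$$
\sum_{i\le H}\Delta_i=S_H+(1-\rho)\sum_{i<H}S_i,\qquad 1-\rho\le\delta.
$$

**Regression.** Start from $F_0(\theta)=\lambda|\theta|^2$ and define
$$
F_i^-=\rho F_{i-1}+(1-\rho)\lambda|\theta|^2,\qquad F_i=F_i^-+(y_i-\theta^\top\phi_i)^2.
$$
Let $A_i^-$ and $A_i$ be the matrices of their quadratic parts, and put $\omega_i=\phi_i^\top A_i^{-1}\phi_i\in[0,1)$. Formula (4.1) uses the minimizer of $F_i^-$. Let $v_i$ be its residual at row $i$ before clipping. The rank-one update formulas give
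$$
\min F_i=\min F_i^-+(1-\omega_i)v_i^2,\qquad 1-\omega_i=\frac{\det A_i^-}{\det A_i}.
$$
For the comparator's parameter $\theta$, put $E_i=F_i(\theta)-\min F_i\ge0$. Since $\min F_i^-\ge\rho\min F_{i-1}$,
$$
E_i\le\rho E_{i-1}+\delta\lambda|\theta|^2+(g_i-y_i)^2-(1-\omega_i)v_i^2.
$$
Here $E_0=\lambda|\theta|^2\le D$. The clipped loss is at most $\min(v_i^2,4)\le(1-\omega_i)v_i^2+4\omega_i$. Hence the left side of (4.4) is at most $D(1+H\delta)+4\sum_i\omega_i$.

Because $A_i^-\succeq\rho A_{i-1}$,
$$
\omega_i\le\log\det A_i-\log\det A_{i-1}+D\delta.
$$
The diagonal entries of $A_H$ are at most $\lambda+(1-\rho)^{-1}\le CN$. Thus $\sum_i\omega_i\le CD\log N+DH\delta$, which proves (4.4).

**Forgetting.** We may assume $N>4$. The insertion leaves the features and the memory predictions unchanged at rows $s>N/4+1$. For $i\ge N/2$, each entry of the two sums in (4.1) therefore changes by at most
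$$
\varepsilon=CN\rho^{N/4}=CN^{-14}.
$$
On the current block, the inverse matrix has norm at most $N^4$. The feature vector has norm at most $\sqrt K$, and the vector sum has norm at most $C\sqrt K\,N$. By the resolvent identity, the prediction changes by at most $CK^2N^9\varepsilon\le CN^{-3}$.

The exponents in (4.2) at row $N$ then change by at most $CN^{-2}+CN\rho^{N/2}$, uniformly over experts. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, so $\widetilde y_N$ changes by at most $C/N$. ∎

### A.2 Proof of Theorem 3.2

The variable $\mu_0$ is measurable with respect to countably many signature coordinates and past labels. Given $\varepsilon>0$, it is therefore within $\varepsilon$ in $L^2$ of a continuous, compactly supported function $G$ of finitely many of them, say $k$.

Take these $k$ entries as the linear forms, and choose $R$ so that $(-R,R)^k$ contains the support of $G$. Set $p=1$, $e=0$ and $\gamma=1/(2k)$. This fixed model is admissible for all large $N$, and $D\le(k+1)\sqrt N$.

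On each cell, let $g$ equal the value of $G(R\,\cdot)$ at the center. The cell diameters and the rounding errors tend to zero. Uniform continuity and Theorem 3.1(b) give $\limsup_N\|\widehat y_N-\mu_N\|_{L^2}\le\varepsilon$.

For the extension by (3.1), the stored labels are scaled by $1/B$. Rescale the corresponding arguments of $G$ and divide its value by $B$. The same proof applies, since $B/J\to0$ and $B^2r\to0$. ∎

### A.3 Proof of Theorem 3.3

Clearly 3 implies 1.

**1 implies 2.** Fix a partition and assign independent uniform signs to its cells. This defines a random $f$. At a first visit to a cell, every rule has expected squared error at least one. We may clip the predictions. If the rule learns every $f$, bounded convergence over the signs shows that the expected number of first visits is $o(N)$.

**2 implies 3.** We count distinct paths, an idea also used by Blanchard, Hanneke and Jaillet (2022). Let $\mathcal S_N$ be the set $\{X_1,\ldots,X_N\}$. On bounded measurable functions, define the seminorm
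$$
\|h\|_*^2=\limsup_N\frac1N\,\mathbb E\sum_{x\in\mathcal S_N}h(x)^2.
$$

We claim that $A_k\downarrow\varnothing$ implies $\|\mathbf1_{A_k}\|_*\to0$. Suppose instead that all the squared norms exceed some $3\varepsilon>0$. Choose increasing sequences $k_j,N_j$ alternately so that
$$
\mathbb E|\mathcal S_{N_j}\cap A_{k_j}|\ge3\varepsilon N_j,\qquad
\mathbb P(\mathcal S_{N_j}\cap A_{k_{j+1}}\ne\varnothing)\le\varepsilon.
$$
Since $\mathcal X$ is standard Borel, $A_{k_j}\setminus A_{k_{j+1}}$ has a finite partition that separates the points of $\mathcal S_{N_j}$ lying in it, with probability at least $1-\varepsilon$. Combine these partitions and add the complement of $A_{k_1}$. By time $N_j$, at least $\varepsilon N_j$ cells are visited in expectation. This contradicts 2 and proves the claim.

Apply the claim to $A_k=\{\sup_{l\ge k}|h_l|>\varepsilon\}$. It follows that bounded pointwise convergence implies convergence in $\|\cdot\|_*$. By the monotone class theorem, continuous functions of finitely many clipped coordinates are dense. By the Weierstrass theorem, $f$ can thus be approximated in $\|\cdot\|_*$ by the polynomial predictions of memory experts.

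The number of matches must be fixed before this approximation is chosen. To allow this, we let the list of a memory expert contain one further integer $\ell\ge1$, which replaces $m$ as the number of matches required and averaged. Lemmas 4.1 and 4.2 are proved for this general form; neither uses $\ell=m$.

Choose $P_N^0$ so that, for all $P\ge P_N^0$, we have $q\ge N$ and columns $2,\ldots,q$ distinguish the points of $\mathcal S_N$ with probability at least $1-1/N$. This is possible because the $\psi_j$ separate points. The exceptional event and the rounding contribute $o(1)$ to the average error. We may therefore treat a match as equality of paths.

Fix a memory expert with threshold $\ell$ and polynomial prediction $g$. There are two kinds of rows.

*Rows with fewer than $\ell$ matches.* For $N\ge4$, split the rows into at most eight intervals of length at most $\lfloor N/4\rfloor$. In each interval, a given path has at most $\ell$ such rows. Their total squared error is at most $8\ell\sum_{x\in\mathcal S_N}(g-f)^2(x)$.

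*Rows with at least $\ell$ matches.* Put $\xi_i=Y_i-f(X_i)$. For $s\le N$, let $Z_s$ be the sum of $\xi_i$ over the first $\ell$ indices $i\in[s,N]$ with $X_i=X_s$, or over all of them if there are fewer. Whether $i$ is selected is known before $Y_i$ is observed. Martingale orthogonality gives $\mathbb EZ_s^2\le4\ell$. The error at a row of this kind equals $Z_s/\ell$, where $s$ is the oldest match used. Distinct rows give distinct $s$, so the expected total is at most $4N/\ell$.

The label noise cancels in expectation in (4.3). With Lemma 4.1, we obtain
$$
\limsup_N\frac1N\sum_{i\le N}\mathbb E(\widehat y_i-f(X_i))^2\le\frac4\ell+8\ell\,\|g-f\|_*^2.
$$
Choose $\ell$ large, and then choose $g$ close to $f$. ∎

### A.4 Proof of Corollary 3.4

Each part is an application of Theorem 3.1(b).

(a) Use the $s$ active coordinates, with $p=R=e=1$ and $\gamma=0$. Then $D=K=s+1$ and $\log(|\mathfrak m|K^K)\le Cs\log P_0$. For large $N$, the coefficient vector $N\beta$ is allowed. By the fourth-moment bound, clipping the coordinates at $N$ and rounding them cost $O(N^{-2})$ in mean square.

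(b) Use the $k$ coordinates, with $e=0$, a fixed large $R$, and $p=\lceil\alpha\rceil$. Take $J$ to be a power of two of order $(N/\log N)^{1/(2\alpha+k)}$. The numerator and denominator of $\gamma$ are $O(\log N)$, so $|\mathfrak m|\le(\log N)^{O(1)}$. Taylor polynomials on the cells give squared error $O(J^{-2\alpha}+N^{-2\min(\alpha,1)})$, including rounding. Also $r=O(J^k\log N/N)$. Under stretched-exponential tails, take $R$ to be a sufficiently large power of $\log N$.

(c) Approximate the real coefficients by multiples of $1/N$ and argue as in (b). Now $|\mathfrak m|\le N^{O(1)}$.

(d) For $1\le l\le k$, average the path against the $\operatorname{Beta}(lk+1,\,k^2-lk+1)$ density. The result is within $O(k^{-\eta})$ of $x_{l/k}$. Integration by parts writes it as an integer combination of the moments $\int t^j\,dx_t/j!$ with $j\le k^2+1$. These $dk$ forms define a model with $p=R=1$ and $e=0$.

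Take $J$ of order $k$, and take $k$ to be a small multiple of $\log N/\log\log N$, so that $J^{dk}\le\sqrt N$. Then $\log(|\mathfrak m|K^K)\le(\log N)^{O(1)}$. Rounding changes each form by at most $q^2/n\le1/N$. Two paths assigned to the same cell are thus at uniform distance $O(k^{-\eta})$. A piecewise constant comparator completes the proof. ∎

### A.5 Proof of Proposition 3.5

Let $X(t)=Ut$ with $U$ uniform on $[0,1]$, and take the $1/2$-Hölder function
$$
f(U)=\frac14\sum_{j\ge1}2^{-j/2}\cos(2\pi2^jU).
$$
Every signature coordinate is bounded by one and is $1$-Lipschitz in $U$.

All activations of the given transformer are $O(\Lambda_N)$. If each input token of a layer changes by at most $\varepsilon$, its scores change by $O(\Lambda_N\varepsilon)$ and its outputs by $O(\Lambda_N^2\varepsilon)$. The network is therefore $\mathcal L$-Lipschitz in the maximum norm over tokens, with $\mathcal L=C'\Lambda_N^{2L}\ge1$.

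Condition on the demonstrations, and let $p(u)$ be the prediction for query slope $u$. Allowing for rounding, $|p(u)-p(v)|\le\mathcal L(|u-v|+1/N)$.

Choose $j$ with $32\mathcal L\le2^{j/2}\le64\mathcal L$. For small $c'$, the hypothesis gives $2^j\le N$. Subtracting a constant from $p$ on each period,
$$
\Big|\int_0^1p(u)\cos(2\pi2^ju)\,du\Big|\le2\mathcal L\,2^{-j}\le\frac{2^{-j/2}}{16}.
$$
The same integral for $f$ equals $2^{-j/2}/8$. Hence $\|p-f\|_{L^2[0,1]}\ge1/(1024\mathcal L)$. ∎

## Appendix B. Construction of the Transformer

Call a quantity *moderate* if its absolute value is at most $T^a$ for an absolute constant $a$. *To high precision* means with error at most $T^{-a'}$, for any constant $a'$ fixed in advance. The number of layers may depend on these constants.

A nonempty pool forces $P^c\ge2$. By decreasing $c$, we may thus assume that $P$ and $T$ exceed any absolute constant. All positions are at most $2T^4$.

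### B.1 Integer Programs

A *register* assigns a moderate integer to each token $t\ge1$. The initial registers are $nz,1,t,N,P,T$. A *program* is a fixed finite sequence of the following instructions.

1. **Arithmetic:** the tokenwise sum, difference, product or maximum of two registers.
2. **Lookup:** return $\mathsf V(s)$ for the last $s\in[1,t]$ that maximizes $\sum_l\mathsf Q_l(t)\mathsf K_l(s)$. The sum has a fixed number of terms.
3. **Keyed sum:** return $\sum_{1\le s\le t}\mathsf V(s)\mathbf1\{\mathsf K(s)=\mathsf Q(t)\}$.

Arithmetic provides comparisons, clamping and case distinctions. A fixed-length tuple of registers can be packed into one key. A moderate penalty restricts a lookup to designated tokens.

**Lemma B.1.** *Fix a program with output register $\mathsf R$, and an integer $a\ge0$. For large enough $a_*$, one transformer computes $\mathsf R(t)/T^a$ to high precision at all $t\ge T$.*

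*Proof.* Write each result into a fresh coordinate. The anchor remains zero, and the MLP computes linear combinations and maxima exactly.

**Products.** For coordinates $x,y,v$, consider a head with values $v(s)$ and scores
$$
x(t)y(s)+\Lambda(t)\,s-t\,\Lambda(s).
$$
Here $\Lambda(\cdot)$ is the coordinate that vanishes at the anchor and equals $\Lambda$ elsewhere. The score is zero at the anchor and $x(t)y(t)$ at $s=t$. If $x,y$ are moderate and $a_*$ is large, all other scores are at most $-\Lambda/2$.

Subtract the head with $x$ replaced by $-x$, as in the readout layer of Cheng, Guo and Hambly, and double the result. Up to an exponentially small error, this gives
$$
2v\tanh(xy/2)=vxy+O(|v||xy|^3).
$$
For moderate reals $A,B$, apply this first with $(v,x,y)=(A,\Lambda^{-1},1)$. Apply it again with $v=\Lambda$, with $x$ the first result, and with $y=B$. The output is $AB$, up to a moderate multiple of $\Lambda^{-2}$.

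**Lookups.** Multiply the integer score by $2T^4+1$. Add $s$, and add a large moderate offset at every token except the anchor. The desired token now wins by at least one. Multiplying all scores by $T$ makes the error a moderate multiple of $e^{-T}$.

**Keyed sums.** Let $m$ be the number of matching tokens and $S$ the desired sum. Use score zero at the anchor and $-T(\mathsf Q(t)-\mathsf K(s))^2$ elsewhere. This is bilinear in computed coordinates. Up to exponentially small errors, attention returns $S/(1+m)$ and $m/(1+m)$, and hence $x=1/(1+m)$.

Next use values $s$ and scores
$$
-T^{10}\big(x^2s^2+2x(x-1)s\big)=\text{constant}-T^{10}x^2(s-m)^2,\qquad 0\le s\le t.
$$
The maximum is at $s=m$, with gap at least $T$. This returns $m$, and a multiplication returns $S$. Matching the tokens $1,\ldots,T-1$ gives $x=1/T$, which provides the final rescaling.

Each instruction amplifies its input error by a moderate factor whose exponent does not depend on $a_*$. There are only finitely many instructions, so large $a_*$ gives the stated precision. ∎

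### B.2 Division, Logarithms and Exponentials

Programs store approximate reals as integer multiples of a fixed negative power of $T$.

**Lemma B.2.** *At every token of the table, a program can compute:*

1. *$\lfloor x/y\rfloor$ for moderate integers $x$ and $y\ne0$;*
2. *$\log x$ to high precision, for a positive ratio $x$ of moderate integers;*
3. *$e^x$ to high precision, whenever $e^x$ is moderate.*

*Proof.* For division, reduce to $x\ge0$ and $y\ge1$. If $x/y<T$ and $t\ge T$, the position $s$ that minimizes $(2x+1+y-2ys)^2$ is $\lfloor x/y\rfloor+1$. This is one lookup. A fixed number of steps of long division in base $T$ handles every moderate quotient.

The blank tokens now build a logarithm table. For $T\le j\le T^2$, token $T^2+j$ obtains
$$
\log(j/T)=\sum_{T\le u<j}\log(1+1/u)
$$
by a keyed sum. Since $1/u\le1/T$, a Taylor polynomial of fixed degree evaluates each summand to high precision. The last table entry is $\log T$.

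Given $x$, a fixed number of comparisons and divisions writes
$$
x=T^e\,(j/T)\,(1+\varepsilon),\qquad T\le j\le T^2,\quad 0\le\varepsilon<1/T,
$$
with $e$ an integer bounded by an absolute constant. The table and a Taylor polynomial give $\log x$.

For $e^x$, return zero if $x$ is below a large negative multiple of $\log T$. Otherwise subtract the appropriate integer multiple of $\log T$, and look up the nearest table entry. The remainder is $O(1/T)$, and a Taylor polynomial gives its exponential. ∎

Rounding $e^{y\log x}$ gives every moderate integer power $x^y$ exactly. An approximate value followed by exact comparisons gives $\lfloor\log_2N\rfloor$. In the same way we obtain $q=\lfloor P^c\rfloor$ when $1/c$ is an integer.

### B.3 Linear Systems in Constant Depth

An *array* stores in each row a family of moderate integers, indexed by a fixed number of indices. Each index ranges over at most a fixed power of $q$ values.

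We use a fixed number of arrays. For a suitable absolute $h$, each fits into a segment of $q^h$ tokens. Reserve the first segment of every row for the input, and place the arrays in the following segments, in their order of computation. They all fit if $c$ is small. By division, each token recovers its row, its array and its indices from $t$.

The following *array operations* then take a fixed number of instructions:

- entrywise arithmetic, including the operations of Lemma B.2;
- reading an earlier array at computed indices, in the same or an earlier row;
- summing an earlier array over some of its indices;
- summing an earlier array over all rows up to the present one that have a specified key.

The last three are keyed sums. They respect the causal mask, because their sources precede their targets. Maxima and ranks along an index follow from pairwise comparisons and sums. We clamp all results, so unused entries also stay moderate.

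**Lemma B.3.** *A fixed number of array operations computes the following, for $q^{O(1)}$ instances in each row.*

1. *The exact product of at most $q$ moderate integers, provided the product is moderate.*
2. *To high precision, the product of at most $q$ ratios of moderate integers in $[-1,1]$.*
3. *To high precision, $\operatorname{clip}(v^\top A^{-1}w)$. Here $A$ is an invertible $K\times K$ matrix with $K\ge2$ and $K^K\le q$, and $A,v,w$ have moderate integer entries.*

*The number of operations is independent of $K$.*

*Proof.* For 1 and 2, count the zero factors and the negative factors. Add the logarithms of the absolute values and exponentiate. In case 1, round the result.

For 3, use
$$
v^\top A^{-1}w=-\det\begin{pmatrix}A&w\\v^\top&0\end{pmatrix}\Big/\det\begin{pmatrix}A&0\\0&1\end{pmatrix}.
$$
These determinants need not be moderate, and their terms may cancel almost completely. We compute each as a mantissa and an exponent. Let $B$ be either matrix, of order $\kappa=K+1$, with entries bounded by $T^a$.

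**Digits.** Compute an integer $b\in[T^{1/\kappa},3T^{1/\kappa}]$. Then $b\ge2$. For small $c$, also $b^\kappa\le3^\kappa T\le T^5$. Write
$$
B_{rs}=\sum_{u=0}^{a\kappa}B_{rs}^{(u)}b^u,\qquad |B_{rs}^{(u)}|<b,
$$
where the digits carry the sign of the entry. Expanding the determinant gives $\det B=\sum_ec_eb^e$, with
$$
c_e=\sum_{\sigma}\operatorname{sgn}(\sigma)\sum_{u_1+\cdots+u_\kappa=e}\ \prod_{r=1}^\kappa B_{r,\sigma(r)}^{(u_r)}.
$$
Each product is bounded by $b^\kappa\le T^5$, so part 1 computes it exactly.

Index the terms by all maps $\sigma$ of $\{1,\ldots,\kappa\}$ into itself and all tuples $(u_r)$, each encoded by the digits of one integer. Their number is $\kappa^\kappa(a\kappa+1)^\kappa\le q^{O(1)}$. Sums over pairs of indices test whether $\sigma$ is a permutation and count its inversions. Thus all the $c_e$ are computed exactly. For small $c$, there are at most $P\le T^4$ terms, so $|c_e|\le\Gamma:=T^9$.

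**Cancellation.** Set $m=a_1\kappa$ and $Q=b^m$, where $a_1$ is a large absolute integer. Then $T^{a_1}\le Q\le T^{5a_1}$. The partial sums
$$
S_e=\sum_{j\ge e}c_jb^{j-e}
$$
may be too large to store. However,
$$
S_e\equiv\sum_{u=0}^{m-1}c_{e+u}b^u\pmod Q,
$$
and the right side is moderate. Compute its residue $R_e\in(-Q/2,Q/2]$ for all $e$ in parallel.

Let $e_*$ be the largest index with $|R_e|\ge Q/(8b)$, or zero if there is none. We claim that $S_e=R_e$ for every $e\ge e_*$. This holds beyond the top coefficient. If it holds at $e+1>e_*$, then
$$
|S_e|=|bS_{e+1}+c_e|\le Q/8+\Gamma<Q/2,
$$
so it holds at $e$.

If $e_*=0$, then $\det B=R_0$ exactly. Otherwise,
$$
|\det B-R_{e_*}b^{e_*}|\le\Gamma b^{e_*},\qquad |R_{e_*}|\ge Q/(8b).
$$
In both cases $\det B=R_{e_*}b^{e_*}\big(1+O(b\Gamma/Q)\big)$. For large $a_1$, the relative error is as small as required.

**The ratio.** Apply this to both determinants with the same base $b$. If the numerator vanishes, return zero. Otherwise the ratio of the mantissas has absolute value between $1/Q$ and $Q$. Clamp the difference of the exponents to $[-3m,3m]$. This changes the clipped ratio by at most $1/Q$. All remaining numbers are moderate, and one division finishes the computation. ∎

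### B.4 Proof of Lemma 4.1

In every row, treat all pairs $(b,x)\in\{1,\ldots,q\}^2$ in parallel.

1. **Decode.** Extract the base-$b$ digits of $x$ and test whether they describe an expert in the pool. This uses powers, divisions, comparisons and sums. A power that exceeds the permitted size is clamped and fails the test.

2. **Compute features.** For a model, read the required entries and evaluate its linear forms exactly. Division determines the cell, whose index is a single integer less than $J^k\le N$. Lemma B.3 gives the $K$ monomials to high precision.

3. **Accumulate.** Row $s+1$ contains $y_s$ and can read the features of row $s$. It stores the active blocks of $\rho^{-s}\phi_s\phi_s^\top$ and $\rho^{-s}y_s\phi_s$ to high precision. These are moderate, since $\rho^{-s}\le N^{60}$. Key them by expert, matrix position and cell. Keyed sums at row $i$, multiplied by $\rho^i$, give the current blocks of the sums in (4.1).

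4. **Solve.** Add $\lambda I$, clear denominators and apply Lemma B.3. The exact matrix has smallest eigenvalue at least $N^{-4}$, and $K\le N$. Sufficiently precise entries therefore give $p_i(\mathfrak m)$ to high precision, with exponents independent of the model.

5. **Evaluate memory experts.** For each allowed lag, sum the squared differences between the two rows over columns $2,\ldots,q$. This identifies the matches exactly. Further sums rank the matches and average the required number of labels. Logarithms, sums and exponentials evaluate the polynomial prediction.

6. **Aggregate.** Row $s+1$ stores $\rho^{-s}(p_s(\mathfrak e)-y_s)^2$. One more keyed sum gives $\log w_i(\mathfrak e)$ to high precision. Subtract the maximum over the pool, exponentiate, and form the weighted average (4.2). Its denominator is at least one, up to rounding. The last token of the row reads the result.

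These steps use a fixed number of array operations. Fix the precision exponents first, then the arrays, and then $c$ so that the arrays fit. By Lemmas B.2 and B.3, we obtain a single program for all $N$ and $P$. Lemma B.1 turns it into one transformer, and a final MLP clips the output. ∎
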